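# TRADING TIMESCALES IN JEPA WORLD MODELS: A PRODUCT LAW FOR GAUSSIAN REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Joint-Embedding Predictive Architecture (JEPA) constrained by SIGReg must output a standard Gaussian vector. A nonlinear encoder can keep this law while slowing down one coordinate at the expense of another. We ask at what rate timescales can be traded in this way, and show that the exchange is multiplicative. For Gaussian factors with lag correlations $\rho_1\ge\rho_2\ge\cdots$, the lag correlations $r_j$ of any $k$ output coordinates obey the ***timescale budget*** $\prod_{j\le k}(1-r_j)\ge\prod_{j\le k}(1-\rho_j)$. Conversely, every allocation within the budget is achievable up to an absolute constant, independent of dimension and spectrum. It follows that SIGReg alone recovers the $d$ slowest factors, for every spectrum of distinct timescales and without any invertibility assumption, if the loss sums the *logarithms* of the per-coordinate prediction errors. Every loss that sums an increasing function of these errors and has this guarantee must diverge at least logarithmically. For the usual squared loss, the optimum is governed by the geometric mean of the rates $1-\rho_i$, and sufficiently fast factors become linearly unreadable. Even so, the squared loss recovers all distinct timescales once the stride reaches half of the slowest correlation time.

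## 1 INTRODUCTION

SIGReg prevents collapse in JEPAs by matching the representation to an isotropic Gaussian (Balestriero & LeCun, 2025). When Gaussian factors share one timescale, this identifies them up to rotation (Klindt et al., 2026). For distinct timescales, AP-JEPA (Anonymous, 2027) removes the rotation by predicting each coordinate from its own past. For whitened representations $y,y'$ of consecutive states, its loss is

$$L_{\rm AP}=\sum_j e_j,\qquad e_j=\min_p\mathbb E(y_j'-py_j)^2=1-r_j^2,\qquad r_j=\mathbb E[y_jy_j'].\tag{1}$$

That work also found an obstruction. Some deformations preserve the Gaussian law exactly while turning a fast coordinate toward a Hermite polynomial of a slow factor. They make the fast coordinate slower and the slow one faster, and they can lower $L_{\rm AP}$. The analysis of these deformations is infinitesimal. Its global guarantee for SIGReg requires $\rho_1^2<\rho_n$, which confines all correlation times to within a factor of two. To cover other spectra, it imposes joint Gaussianity across time (PairSIGReg) and assumes that the encoder loses no information.

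We study the trade itself: **how slow can the coordinates of a Gaussian representation be, simultaneously?** The answer is that they must satisfy

$$\prod_{j\le k}(1-r_j)\ \ge\ \prod_{j\le k}(1-\rho_j)\qquad\text{for every }k,\tag{2}$$

and that, up to an absolute constant, there is no other restriction.

This explains the obstruction. Equation 2 constrains products, while equation 1 minimizes a sum, so the encoder gains by equalizing widely separated timescales. It also suggests the repair

$$L_{\log}=\sum_j\log e_j.\tag{3}$$

Up to constants, this is the negative log-likelihood of a diagonal Gaussian predictor with a fitted noise variance in each coordinate.

The paper makes three contributions:

- We prove the budget (2) for all measurable encoders, and a converse with a dimension-free constant.
- We show that $L_{\log}$ identifies the slowest factors under a single-time constraint, with a global error bound, and that its logarithmic divergence is necessary.
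- We determine the optimal squared loss up to an absolute constant, and show that a long enough stride always restores recovery.

## 2 RELATED WORK

**Identifiability under marginal matching.** Klindt et al. (2026), Nicollier et al. (2026) and the global SIGReg result of Anonymous (2027) all use the fact that, in their settings, the factors span the leading nonconstant eigenspace of the transition operator. We allow arbitrarily many harmonics to outrank a factor. Xu (2026) constructs a different failure, in which Gaussian matching forces resampled nuisance variation into the optimum. Sprekeler et al. (2014) avoid harmonics by extracting sources one at a time and removing nonlinear functions of those already found.

**Likelihood and information bounds.** Combining a predictive likelihood with an entropy term is an established objective (Barber & Agakov, 2003). Mikulasch & Zenke (2026) prove affine identifiability for such objectives when the encoder is invertible on the data manifold. Painsky & Tishby (2018) pose the problem of maximizing the Gaussian part of mutual information over Gaussianizing maps. Their data-processing bound gives the minimum of $L_{\log}$ at full output dimension, but is not tight when correlated factors must be discarded. The two endpoints of equation 2 are also classical. The case $k=1$ is the maximal-correlation theorem (Gebelein, 1941; Lancaster, 1957), and $k=n$ is a form of Shannon's source–channel converse (Cover & Thomas, 2006). To our knowledge, the intermediate inequalities and the converse are new.

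**Folding constructions.** Trading precision between coordinates along a folded curve goes back to Shannon (1949); see Floor & Ramstad (2009). Guth (2007) characterizes expanding embeddings between rectangles by inequalities between partial products of side lengths, using folding maps and dimension-dependent constants. Our converse builds on this idea. It must also preserve Gaussian measure exactly, including the tails, and lose only a constant in any dimension.

## 3 PRELIMINARIES

**Dynamics.** We use the model of Anonymous (2027), with $\gamma_n=\mathcal N(0,I_n)$:

$$Z\sim\gamma_n,\qquad Z_i'=\rho_iZ_i+\sqrt{1-\rho_i^2}\,\eta_i,\qquad \eta\sim\gamma_n\text{ independent of }Z.\tag{4}$$

Here $1>\rho_1\ge\dots\ge\rho_n\ge0$, and we set $\rho_{n+1}=0$. The *rate* of factor $i$ is $\varepsilon_i=1-\rho_i$. Composing the encoder with the observation map gives a measurable $h:\mathbb R^n\to\mathbb R^d$, where $1\le d\le n$. Write $Y=h(Z)$ and $r_j=\mathbb E[h_j(Z)h_j(Z')]$.

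**Constraints.** Whitening and SIGReg define the classes

$$\mathcal C_2=\{h:\mathbb EY=0,\ \mathrm{Cov}(Y)=I_d\}\ \supseteq\ \mathcal H=\{h:Y\sim\gamma_d\}.$$

Let $\mathrm{KL}(h)\in[0,\infty]$ be the relative entropy of the law of $Y$ with respect to $\gamma_d$. It vanishes on $\mathcal H$.

**Recovery.** An *axis map* outputs $z_1,\dots,z_d$ up to order and signs. Let $\mathrm{dist}(h)$ be the $L^2(\gamma_n)$ distance from $h$ to the nearest axis map. The spectrum is *separated* if

$$\Gamma:=\min_{k\le d}(\rho_k-\rho_{k+1})>0.$$

A loss *recovers the factors* if its global minimizers over $\mathcal H$ are exactly the axis maps.

## 4 THE TIMESCALE BUDGET

All proofs are in Appendix A. Table 1 compares the resulting guarantees with earlier ones.

Table 1: **Global recovery for separated spectra.** The first three rows are from Anonymous (2027) and have $d=n$. The last two hold for all $d\le n$ and all measurable encoders.

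| Constraint | Loss | Global recovery |
|---|---|---|
| Whitening | squared | iff $\rho_1^2<\rho_n$ |
| SIGReg | squared | if $\rho_1^2<\rho_n$ |
| PairSIGReg | squared | every spectrum, among information-preserving encoders |
| SIGReg | squared | every spectrum with $\rho_1\le(\sqrt5-1)/2$ (Theorem 5) |
| SIGReg | logarithmic | **every spectrum** (Theorem 3) |

### 4.1 A PRODUCT INEQUALITY

**Theorem 1 (Timescale budget).** *For every $h\in\mathcal C_2$ and $k\le d$,*

$$\prod_{j\le k}(1-r_j)\ \ge\ e^{-2\mathrm{KL}(h)}\prod_{j\le k}(1-\rho_j).$$

*If $\rho_k>\rho_{k+1}$, equality forces $h_1,\dots,h_k$ to be linear functions of $z_1,\dots,z_k$.*

Orthogonal maps of the output preserve $\mathcal C_2$ and KL, so the theorem applies to any $k$ orthonormal output directions. Its right side ignores the other $n-k$ factors, however numerous they are. A direct information bound would charge for all of them. The proof avoids this by comparing the dynamics with a faster system in which those factors are white noise.

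For $h\in\mathcal H$ with square-integrable gradient, the theorem and equation 6 below give a product form of the Gaussian Poincaré inequality:

$$\prod_{j\le k}\ \sum_{i\le n}\varepsilon_i\,\mathbb E(\partial_ih_j)^2\ \ge\ \varepsilon_1\cdots\varepsilon_k.$$

### 4.2 EVERY ALLOCATION IS ACHIEVABLE UP TO A CONSTANT

**Theorem 2 (Dimension-free converse).** *There is an absolute constant $C\ge1$ with the following property. Let $1>\nu_1\ge\dots\ge\nu_d\ge0$ satisfy*

$$\prod_{j\le k}(1-\nu_j)\ge\prod_{j\le k}(1-\rho_j)\qquad(k=1,\dots,d).$$

*Then some locally Lipschitz $h\in\mathcal H$ has $1-r_j\le C(1-\nu_j)$ for every $j$.*

In the construction, each slow factor travels along a curve that sweeps out a grid. The curve gives coarse positions to several output coordinates, and the fast factors only fill the gaps between grid lines.

### 4.3 WHICH LOSS SELECTS THE FACTORS

Under whitening, no strictly increasing function of the errors $e_j$ can give recovery when $\rho_1^2>\rho_d$. Replacing $z_d$ by $(z_1^2-1)/\sqrt2$ lowers one error and leaves the others unchanged. Under SIGReg the budget makes such a gain costly, and the logarithm charges enough to rule it out.

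**Theorem 3 (Global identification with SIGReg).** *Let the spectrum be separated, and put $L^\star=\sum_{j\le d}\log(1-\rho_j^2)$ and $c_\rho=(1-\rho_1)^3\Gamma^2/16$. For every $h\in\mathcal C_2$,*

$$L_{\log}(h)+2\,\mathrm{KL}(h)\ \ge\ L^\star+c_\rho\,\mathrm{dist}(h)^2.\tag{5}$$

*In particular, $L_{\log}$ recovers the factors. If the weight 2 is replaced by any smaller number, there is a separated spectrum for which axis maps do not minimize the left side over $\mathcal C_2$.*

SIGReg controls a weaker distance than KL, and Appendix A.6 gives the corresponding Wasserstein bound. The next result shows how much freedom there is in choosing the loss.

**Theorem 4 (Logarithmic divergence is necessary).** *Let $\ell:(0,1]\to\mathbb R$ be strictly increasing, and let $L_\ell=\sum_j\ell(e_j)$.*

*(a) If $t\mapsto\ell(e^t)$ is concave, then $L_\ell$ recovers the factors for every separated spectrum.*

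*(b) If axis maps minimize $L_\ell$ over $\mathcal H$ for every separated spectrum with $n=d=2$, then $\limsup_{u\downarrow0}\ell(u)/\log(1/u)<0$.*

Thus the power loss $\ell(u)=(u^p-1)/p$, read as $\log u$ at $p=0$, works for all separated spectra exactly when $p\le0$. Up to an additive constant, equation 1 is the case $p=1$.

The budget also holds for separate context and target encoders.

**Corollary 1 (Two encoders).** *Let $f,g\in\mathcal H$, and let $s_1\ge\dots\ge s_d$ be the singular values of $M=\mathbb E[f(Z)g(Z')^\top]$. Then equation 2 holds with $s_j$ in place of $r_j$, and*

$$\det(I-MM^\top)\ge\prod_{j\le d}(1-\rho_j^2).$$

*If $\rho_d>\rho_{d+1}$, equality holds in the last bound iff $f$ and $g$ are orthogonal transformations of $(z_1,\dots,z_d)$.*

Every nondegenerate jointly Gaussian pair takes the form (4) after separate affine changes of variables and padding with independent coordinates. For Gaussian data, linear canonical correlation analysis therefore solves the log-determinant problem of Painsky & Tishby (2018) at every output dimension $d\le n$.

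### 4.4 WHAT THE SQUARED LOSS LEARNS

Let $\bar\varepsilon=(\varepsilon_1\cdots\varepsilon_d)^{1/d}$, and let $R^2(Z_i\mid Y)$ be the population $R^2$ of the linear regression of $Z_i$ on all of $Y$.

**Theorem 5 (Squared loss under SIGReg).**

*(a) If the spectrum is separated and $\rho_1\le(\sqrt5-1)/2$, then $L_{\rm AP}$ recovers the factors.*

*(b) For every spectrum, $\ d\bar\varepsilon\le\inf_{\mathcal H}L_{\rm AP}\le2Cd\bar\varepsilon$. Every $h\in\mathcal H$ with $L_{\rm AP}(h)\le2Cd\bar\varepsilon$, and hence every minimizer, satisfies*

$$\sum_{i\le n}\varepsilon_i\,R^2(Z_i\mid Y)\le2Cd\bar\varepsilon.$$

An axis map pays at least $\sum_{j\le d}\varepsilon_j$. It is therefore suboptimal once the arithmetic mean of the rates exceeds $2C$ times their geometric mean. For $n=d=2$, every minimizer has $R^2(Z_2\mid Y)\le4C\sqrt{\varepsilon_1/\varepsilon_2}$, so the fast factor vanishes from every linear probe as the timescales separate.

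For part (a), write $\rho_i=e^{-\delta/\tau_i}$ with stride $\delta$ and correlation times $\tau_i$. The hypothesis on $\rho_1$ holds whenever $\delta\ge0.482\,\tau_1$. By contrast, the whitening condition $\rho_1^2<\rho_n$ does not depend on the stride.

## 5 WORKED EXAMPLES

We report no training experiments, but the results can be compared with the local analysis of Anonymous (2027, Theorem 4, Corollary 2 and Proposition 4). For $n=d=2$ and $w_1>w_2>0$, that analysis shows that the axis map is second-order stable for maximizing $w_1r_1+w_2r_2$ if $w_2/w_1<\tau_*$, and is not a maximizer if $w_2/w_1>\tau_*$, where

$$\tau_*=\min_{m\ge2:\ \rho_1^m>\rho_2}\frac{\rho_1(1-\rho_1^{m-2}\rho_2)}{m(\rho_1^m-\rho_2)}.$$

To second order, $L_{\rm AP}$ corresponds to $w_j=\rho_j$ and $L_{\log}$ to $w_j=\rho_j/(1-\rho_j^2)$.

Table 2: **Two spectra used by Anonymous (2027).** The squared loss fails the local test at both. The logarithmic loss passes, consistently with Theorem 3.

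| $(\rho_1,\rho_2)$ | $\tau_*$ | $w_2/w_1$, squared | $w_2/w_1$, logarithmic | Stride sufficient for Theorem 5(a) |
|---|---|---|---|---|
| $(0.95,0.70)$ | 0.674 | 0.737 | 0.141 | 10 steps |
| $(0.97,0.50)$ | 0.247 | 0.515 | 0.041 | 16 steps |

A longer stride weakens the signal from the fast factor: in the first row its correlation falls to $0.028$. The logarithmic loss needs no change of stride.

The local test also limits how far Theorem 5(a) can be improved. Taking $m=4$ and $\rho_2=\frac58\rho_1^4$ shows that recovery fails when $\rho_1^3>4/5$. The best constant in Theorem 5(a) therefore lies between $0.618$ and $0.929$.

## 6 CONCLUSION

A Gaussian marginal constraint bounds the partial products of a representation's timescales, and up to a constant this is its only restriction on slowness. A logarithmic loss turns the bound into global factor recovery, while a squared loss can profit by redistributing timescales. Our results concern population objectives, Gaussian dynamics and $d\le n$. The constant in Theorem 2 is large and unoptimized, and we have not determined the exact recovery region of the squared loss.

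## A THEORETICAL RESULTS AND PROOFS

### A.1 SETTING AND NOTATION

Let $\mathrm{He}_{\mathbf m}$, $\mathbf m\in\mathbb N_0^n$, be the orthonormal Hermite basis of $L^2(\gamma_n)$, and let $\mathbf e_i$ be the unit multi-indices. By Mehler's formula, the operator $Tu=\mathbb E[u(Z')\mid Z=\cdot\,]$ has eigenfunctions $\mathrm{He}_{\mathbf m}$ with eigenvalues $\lambda_{\mathbf m}=\prod_i\rho_i^{m_i}$, where $0^0=1$.

For $h\in\mathcal C_2$, it follows that $r_j=\sum_{\mathbf m\ne0}\lambda_{\mathbf m}\hat h_j(\mathbf m)^2\in[0,\rho_1]$. Since $1-\lambda_{\mathbf m}\le\sum_im_i\varepsilon_i$, every $h_j$ in the Gaussian Sobolev space $W^{1,2}(\gamma_n)$ satisfies

$$1-r_j=\sum_{\mathbf m}(1-\lambda_{\mathbf m})\hat h_j(\mathbf m)^2\le\mathcal E(h_j)^2,\qquad \mathcal E(u):=\Big(\sum_i\varepsilon_i\,\mathbb E(\partial_iu)^2\Big)^{1/2}.\tag{6}$$

The equality in (6) needs no regularity. We use the notation

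$$a_j=-\log(1-\rho_j),\qquad x_j=-\log(1-r_j),\qquad S_k=\sum_{j\le k}(a_j-x_j),$$

$$B_{ji}=\mathbb E[h_j(Z)Z_i],\qquad \Delta_k=k-\sum_{i,j\le k}B_{ji}^2.$$

Thus $\Delta_k$ is the total squared distance of $h_1,\dots,h_k$ from $\mathrm{span}(z_1,\dots,z_k)$. By Bessel's inequality, the rows and columns of $B$ have norm at most one.

### A.2 THE TIMESCALE BUDGET (THEOREM 1)

The first lemma is Shannon's converse in our notation.

**Lemma 1 (Information bound).** *Let $h:\mathbb R^n\to\mathbb R^k$ be centered and whitened. Let $\tilde T$ be the transition operator for any $\tilde\rho\in[0,1)^n$, and put $\tilde K_{jl}=\langle h_j,\tilde Th_l\rangle$. Then*

$$\det(I-\tilde K)\ge e^{-2\mathrm{KL}(h)}\prod_{i\le n}(1-\tilde\rho_i).$$

*Proof.* The matrix $I-\tilde K$ is positive definite, so we may assume $\mathrm{KL}(h)<\infty$. Put $W_i=\sqrt{\tilde\rho_i}\,Z_i+\sqrt{1-\tilde\rho_i}\,\eta_i$. Mehler's formula gives $\mathbb E[Y\mid W]=(\tilde T^{1/2}h)(W)$. Hence $Y-\mathbb E[Y\mid W]$ has covariance $I-\tilde K$.

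Gaussians maximize differential entropy $H$ at fixed covariance, so

$$H(Y\mid W)\le\tfrac k2\log(2\pi e)+\tfrac12\log\det(I-\tilde K).$$

Whitening gives $H(Y)=\frac k2\log(2\pi e)-\mathrm{KL}(h)$. By data processing,

$$-\mathrm{KL}(h)-\tfrac12\log\det(I-\tilde K)\le I(Y;W)\le I(Z;W)=-\tfrac12\sum_i\log(1-\tilde\rho_i).\qquad\square$$

We apply it to a system in which every rate is divided by $\varepsilon_k$ and then capped at one.

**Lemma 2 (Comparison with a faster system).** *Fix $k$, define $\tilde\rho$ by $1-\tilde\rho_i=\min(\varepsilon_i/\varepsilon_k,1)$, and put $\tilde\lambda_{\mathbf m}=\prod_i\tilde\rho_i^{m_i}$. Then*

$$F(\mathbf m):=(1-\lambda_{\mathbf m})-\varepsilon_k(1-\tilde\lambda_{\mathbf m})\ge0\qquad\text{for all }\mathbf m.$$

*If $\mathbf m\notin\{0,\mathbf e_1,\dots,\mathbf e_k\}$, then $F(\mathbf m)\ge g_k:=\min\{\rho_k-\rho_{k+1},\ \rho_k\varepsilon_1^2\}$.*

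*Proof.* Since $\varepsilon_k\le1$, we have $\tilde\rho_i\le\rho_i$, and so $\tilde\lambda_{\mathbf m}\le\lambda_{\mathbf m}$. Therefore

$$F(\mathbf m+\mathbf e_i)-F(\mathbf m)=\varepsilon_i\lambda_{\mathbf m}-\min(\varepsilon_i,\varepsilon_k)\,\tilde\lambda_{\mathbf m}\ge0.$$

So $F$ is nondecreasing in each index, and $F(0)=0$. The same formula gives

$$F(\mathbf e_i)=\rho_k-\rho_i\quad(i>k),\qquad F(\mathbf e_i+\mathbf e_l)=\varepsilon_i\varepsilon_l\,\rho_k/\varepsilon_k\quad(i,l\le k).$$

These values are at least $g_k$, and every $\mathbf m\notin\{0,\mathbf e_1,\dots,\mathbf e_k\}$ dominates one of these indices. □

**Proposition 1 (Budget with remainder).** *For $h\in\mathcal C_2$ and $k\le d$,*

$$S_k+2\,\mathrm{KL}(h)\ge g_k\Delta_k.\tag{7}$$

*Proof.* Take $\tilde\rho$ from Lemma 2, and form $\tilde K$ from $(h_1,\dots,h_k)$. The relative entropy of these $k$ coordinates is at most $\mathrm{KL}(h)$. Put $\delta_j=1-\sum_{i\le k}B_{ji}^2$, so that $\sum_{j\le k}\delta_j=\Delta_k$. Summing Lemma 2 against $\hat h_j(\mathbf m)^2$ and using $1-r_j\le1$ gives

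$$\varepsilon_k(1-\tilde K_{jj})\le1-r_j-g_k\delta_j\le(1-r_j)\,e^{-g_k\delta_j}.$$

Multiply over $j\le k$, then apply Hadamard's inequality and Lemma 1:

$$e^{-g_k\Delta_k}\prod_{j\le k}(1-r_j)\ \ge\ \varepsilon_k^k\det(I-\tilde K)\ \ge\ e^{-2\mathrm{KL}(h)}\,\varepsilon_k^k\prod_{i\le k}\frac{\varepsilon_i}{\varepsilon_k}.$$

Taking logarithms gives equation 7. □

*Proof of Theorem 1.* The inequality is $S_k+2\mathrm{KL}(h)\ge0$. If $\rho_k>\rho_{k+1}$, then $g_k>0$, so equality forces $\Delta_k=0$. □

### A.3 THE DIMENSION-FREE CONVERSE (THEOREM 2)

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and symmetric about $1/2$, and $\mathcal I(u)\sim u\sqrt{2\log(1/u)}$ as $u\downarrow0$. We can therefore fix an absolute constant $A_0\ge1$ with

$$\mathcal I(u)\le A_0\,u\log(1/u)\quad(0<u\le\tfrac12),\qquad \mathcal I(u)\le A_0\,u^{3/4}\quad(0<u<1).$$

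For $w\in(0,1]$ define

$$p_w(\xi)=\Phi(\xi+w)-\Phi(\xi),\qquad q_w(\xi,v)=\Phi^{-1}\big(\Phi(\xi)+\Phi(v)\,p_w(\xi)\big).$$

The map $q_w$ is smooth, and $q_w(\xi,\cdot)$ sends $\gamma_1$ to $\gamma_1$ conditioned on the window $[\xi,\xi+w]$.

**Lemma 3 (Filling a window).** *We have $0\le\partial_\xi q_w\le1$ and $0\le\partial_vq_w\le A_0w$.*

*Proof.* Write $u=\Phi(v)$ and $q=q_w(\xi,v)$. By concavity,

$$\varphi(q)\,\partial_\xi q=(1-u)\,\mathcal I(\Phi(\xi))+u\,\mathcal I(\Phi(\xi+w))\le\mathcal I(\Phi(q))=\varphi(q).$$

For the second bound, put $J(t)=\mathcal I(\Phi(\xi)+tp_w(\xi))/p_w(\xi)$. Then $\partial_vq=\mathcal I(u)/J(u)$ and $\int_0^1dt/J(t)=w$. Since $J$ is positive and concave on $[0,1]$, the ratio $J(t)/t$ is nonincreasing. For $u\le1/2$, this gives

$$w\ge\int_u^1\frac{u\,dt}{tJ(u)}=\frac{u\log(1/u)}{J(u)}\ge\frac{\partial_vq}{A_0}.$$

For $u\ge1/2$, apply the same argument to $t\mapsto J(1-t)$. □

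The next lemma lets one factor position several windows at once.

**Lemma 4 (A sweeping curve).** *There is an absolute constant $A\ge A_0$ such that, for all $m\ge1$ and $w_1,\dots,w_m\in(0,1]$, some locally Lipschitz curve $c=(c_0,\dots,c_m):\mathbb R\to\mathbb R^{m+1}$ has these properties:*

*(i) the map $(z,v_1,\dots,v_m)\mapsto\big(c_0(z),\,q_{w_1}(c_1(z),v_1),\dots,q_{w_m}(c_m(z),v_m)\big)$ preserves $\gamma_{m+1}$;*

*(ii) $|c_l'|=w_l|c_0'|$ almost everywhere, for $1\le l\le m$;*

*(iii) $\|c_0'\|_{L^2(\gamma_1)}\le\prod_{l=1}^m(A/w_l)$.*

*Proof.* Put $N=m+1$, $\mathbf w=w_1\cdots w_m$, and $\varrho(\xi)=|\xi|/\sqrt N$ for $\xi\in\mathbb R^N$.

*Step 1: a measure on a grid.* Let $(G_0,\dots,G_m)\sim\gamma_N$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of $G$. Set $\Xi_0=G_0$. For $l\ge1$, let $\Xi_l$ be the largest point of $w_l(\mathbb Z+\sigma_lG_0)$ not exceeding $G_l$.

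Given $(\Xi,\sigma)$, the variables $G_1,\dots,G_m$ are independent Gaussians conditioned on the windows $[\Xi_l,\Xi_l+w_l)$. Hence (i) holds for any curve that sends $\gamma_1$ to the law $\pi$ of $\Xi$.

The measure $\pi$ is carried by the lines $\{\xi:\xi_l=w_l(k_l+\sigma_l\xi_0)\text{ for all }l\ge1\}$, with $k_l\in\mathbb Z$ and $\sigma_l=\pm1$. On each line, its density with respect to $|d\xi_0|$ is

$$f(\xi)=2^{-m}\varphi(\xi_0)\prod_{l=1}^mp_{w_l}(\xi_l)\ \ge\ 6^{-N}\,\mathbf w\,e^{-N(\varrho(\xi)+1)^2/2}.\tag{8}$$

Since $|\Xi-G|\le\sqrt N$ and $\mathbb P(|G|\ge\sqrt N+s)\le e^{-s^2/2}$ for $s\ge0$, we also have

$$\pi(\varrho\ge t)\le e^{-N(t-2)_+^2/2}.\tag{9}$$

Tile $\mathbb R^N$ by the closed boxes of the lattice $\mathbb Z\times w_1\mathbb Z\times\dots\times w_m\mathbb Z$. The union of the lines is the union of the main diagonals of these boxes. Regard it as a graph whose edges join the center of each box to its corners. On each box, $\varrho$ varies by at most one.

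*Step 2: a walk through the grid.* For $k\ge0$, let $\mathcal G_k$ consist of the edges of all boxes meeting the shell $\{k\le\varrho\le k+1\}$. This finite graph is connected, because the shell is connected ($N\ge2$) and two boxes that intersect share a corner. The graphs $\mathcal G_k$ and $\mathcal G_{k+1}$ share a box. On $\mathcal G_k$ we have $k-1\le\varrho\le k+2$, and every edge belongs to between one and three of these graphs.

Build an infinite walk in stages. Stage $k$ starts at a vertex of $\mathcal G_k$ and follows a closed walk that traverses each edge of $\mathcal G_k$ twice. It then follows a simple path in $\mathcal G_k$ to a vertex of $\mathcal G_{k+1}$. In total, each edge is traversed between two and nine times.

Parametrize the walk as $\chi:[0,\infty)\to\mathbb R^N$ with $|\chi_0'|=1$, so that $|\chi_l'|=w_l$. Let $\beta(t)$ be $f(\chi(t))$ divided by the total number of traversals of the current edge. Then $\beta$ is a probability density, locally bounded away from zero, and $\chi$ sends it to $\pi$.

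Let $\tau$ be the increasing map sending $\gamma_1$ to $\beta$. It is locally Lipschitz, with $\tau'=\varphi/(\beta\circ\tau)$ almost everywhere. The curve $c=\chi\circ\tau$ satisfies (i) and (ii), and $|c_0'|=\tau'$.

*Step 3: the speed of the curve.* From stage $k$ onward the walk stays in $\{\varrho\ge k-1\}$. By equation 9, these stages have total $\beta$-mass at most $\theta_k=e^{-N(k-3)_+^2/2}$.

Let $E_k$ be the set of $z$ for which $\tau(z)$ lies in stage $k$. Then $\gamma_1(E_k)\le\theta_k$, and for $z\in E_k$,

$$\varphi(z)=\mathcal I(1-\Phi(z))\le A_0\theta_k^{3/4},\qquad \beta(\tau(z))\ge\tfrac19\,6^{-N}\mathbf w\,e^{-N(k+3)^2/2},$$

where the second bound uses equation 8. Summing over stages,

$$\|c_0'\|_{L^2(\gamma_1)}^2\le\frac{81A_0^2\,36^N}{\mathbf w^2}\sum_{k\ge0}\exp\Big(N\big[(k+3)^2-\tfrac54(k-3)_+^2\big]\Big).$$

The series converges at $N=1$, to some $\Sigma\ge1$, and for general $N$ it is at most $\Sigma^N$. Since $N\le2m$, property (iii) holds with $A=324A_0\Sigma$. □

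Lemmas 3 and 4 lose a constant factor for each pair of coordinates that trade. We arrange the trades so that each coordinate bears this loss at most once.

**Lemma 5 (Trades on a forest).** *Let $b>0$, and let $\alpha_1,\dots,\alpha_d$ have nonnegative partial sums. Call $i$ a donor if $\alpha_i\ge0$ and a recipient otherwise. There are a set $E$ of donor–recipient pairs $(i,j)$ with $i<j$, and numbers $t_{ij}\ge b$, such that every donor $i$ and recipient $j$ satisfy*

$$\sum_{j':(i,j')\in E}(t_{ij'}+b)\le\alpha_i+2b,\qquad \sum_{i':(i',j)\in E}(t_{i'j}-b)\ge|\alpha_j|-2b.$$

*Proof.* Scan the indices in order, and serve each recipient from the unspent supply of earlier donors. Nonnegative partial sums make this possible. We obtain flows $f_{ij}\ge0$, supported on $i<j$, with $\sum_jf_{ij}\le\alpha_i$ and $\sum_if_{ij}=|\alpha_j|$.

If the bipartite support contains a cycle, alternately add and subtract a common amount along it until an entry vanishes. This preserves all row and column sums. We may therefore assume that the support is a forest, and we root each of its trees.

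On an edge whose child is the donor, put $t_{ij}=f_{ij}+b$. On an edge whose child is the recipient, put $t_{ij}=f_{ij}-b$ if $f_{ij}\ge2b$, and delete the edge otherwise. Compared with $f_{ij}$, each choice worsens the child's sum by at most $2b$ and does not worsen the parent's. Every vertex is the child on at most one edge. □

*Proof of Theorem 2.* Put $s_j=\sqrt{1-\nu_j}$, which is nondecreasing in $j$, and $\alpha_j=\log(s_j/\sqrt{\varepsilon_j})$. By hypothesis, the partial sums of $\alpha$ are nonnegative. Apply Lemma 5 with $b=\log(2A)$, and set $w_{ij}=e^{-t_{ij}}\le1/(2A)$.

Start from $y=(z_1,\dots,z_d)$, and process in turn each donor $i$ that occurs in $E$. Take the curve of Lemma 4 for the widths $(w_{ij})_{j:(i,j)\in E}$, indexing its components by these recipients. Replace $y_i=z_i$ by $c_0(z_i)$, and replace each such $y_j$ by $q_{w_{ij}}(c_j(z_i),y_j)$.

A donor's coordinate is untouched before its own step. By Lemma 4(i), each step therefore preserves the law $\gamma_d$ of $y$. The final map $h$ is locally Lipschitz and belongs to $\mathcal H$.

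For a donor, Lemmas 4(iii) and 5 give

$$\mathcal E(h_i)\le\sqrt{\varepsilon_i}\prod_j(A/w_{ij})\le\sqrt{\varepsilon_i}\,e^{\alpha_i+2b}=e^{2b}s_i.$$

When donor $i$ updates recipient $j$, the chain rule and Lemmas 3 and 4(ii) give

$$\mathcal E(y_j^{\rm new})\le w_{ij}\,\mathcal E(h_i)+Aw_{ij}\,\mathcal E(y_j)\le\tfrac12e^{2b}s_j+Aw_{ij}\,\mathcal E(y_j),$$

where we used $s_i\le s_j$. Since each $Aw_{ij}\le1/2$, iteration and Lemma 5 yield

$$\mathcal E(h_j)\le e^{2b}s_j+\sqrt{\varepsilon_j}\prod_i(Aw_{ij})\le e^{2b}s_j+\sqrt{\varepsilon_j}\,e^{\alpha_j+2b}=2e^{2b}s_j.$$

With empty products, these bounds also cover coordinates that never trade. Equation 6 now gives the theorem with $C=4e^{4b}=64A^4$. □

### A.4 CHOICE OF LOSS (THEOREMS 3 AND 4, COROLLARY 1)

**Lemma 6 (From nested spans to axes).** *For $h\in\mathcal C_2$, $\ \mathrm{dist}(h)^2\le4\sum_{k\le d}\Delta_k$. In particular, if the spectrum is separated, $h\in\mathcal H$ and $r_j=\rho_j$ for all $j\le d$, then $h$ is an axis map.*

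*Proof.* The row bounds on $B$ give $1-\sum_{i\le k}B_{ki}^2\le\Delta_k$. With $\Delta_0=0$, the column bounds give

$$\sum_{i<k}B_{ki}^2\le\sum_{i<k}\Big(1-\sum_{j<k}B_{ji}^2\Big)=\Delta_{k-1}.$$

Hence $\min_\pm\|h_k\mp z_k\|^2=2(1-|B_{kk}|)\le2(1-B_{kk}^2)\le2(\Delta_k+\Delta_{k-1})$. Summing over $k$ proves the first claim. For the second, every $S_k$ vanishes, so equation 7 forces every $\Delta_k$ to vanish. □

We repeatedly use summation by parts, with $\omega_{d+1}=0$:

$$\sum_{j\le d}\omega_j(a_j-x_j)=\sum_{k\le d}(\omega_k-\omega_{k+1})S_k.\tag{10}$$

Its first consequence is the classical Tomić–Weyl inequality (Marshall et al., 2011).

**Lemma 7 (Weak majorization).** *Suppose $x_1\ge\dots\ge x_d\ge0$ and all $S_k\ge0$. If $\Psi$ is increasing and strictly convex on $[0,\infty)$, then $\sum_j\Psi(x_j)\le\sum_j\Psi(a_j)$, with equality only if $x_j=a_j$ for all $j$.*

*Proof.* The right derivatives $\omega_j=\Psi_+'(x_j)$ are nonnegative and nonincreasing in $j$. Moreover $\Psi(a_j)-\Psi(x_j)\ge\omega_j(a_j-x_j)$, strictly unless $x_j=a_j$. Sum over $j$ and apply equation 10. □

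Define $\psi(x)=x-\log(2-e^{-x})$ for $x\ge0$. With $r=1-e^{-x}$,

$$\psi(x)=-\log(1-r^2),\qquad\psi'(x)=\frac{2r}{1+r}\in[0,1),\qquad\psi''(x)=\frac{2(1-r)}{(1+r)^2}.$$

So $\psi$ is strictly increasing and strictly convex, and $\psi''\ge\varepsilon_1/2$ on $[0,a_1]$.

*Proof of Theorem 3.* Assume $\mathrm{KL}(h)<\infty$, and order the coordinates so that $r_1\ge\dots\ge r_d$. Then all $x_j$ lie in $[0,a_1]$. Put

$$\omega_j=\int_0^1\psi'\big(ta_j+(1-t)x_j\big)\,dt,$$

so that $L_{\log}(h)-L^\star=\sum_j\omega_j(a_j-x_j)$ and $\omega_1\le1$.

For $k<d$ we have $a_k-a_{k+1}\ge\Gamma$ and $x_k\ge x_{k+1}$. Also $a_d\ge\Gamma$ and $\psi'(0)=0$. The bound on $\psi''$ therefore gives $\omega_k-\omega_{k+1}\ge\varepsilon_1\Gamma/4$ for all $k\le d$. Since $g_k\ge\varepsilon_1^2\Gamma$, equations 7 and 10 yield

$$L_{\log}(h)-L^\star+2\omega_1\mathrm{KL}(h)=\sum_k(\omega_k-\omega_{k+1})\big(S_k+2\mathrm{KL}(h)\big)\ge\frac{\varepsilon_1^3\Gamma^2}{4}\sum_k\Delta_k.$$

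Lemma 6 gives equation 5. Axis maps attain $L^\star$, so they are exactly the minimizers.

For sharpness of the weight, take $n=d=2$ and $\rho=(1-s^2,\frac12)$ with $s>0$ small. Let

$$h(z)=\Big(z_1,\ \sqrt{1-s^2}\,\tfrac{z_1^2-1}{\sqrt2}+sz_2\Big).$$

This map is whitened and is a bijection with Jacobian determinant $s$. Hence $\mathrm{KL}(h)=\log(1/s)$. Also $r_1=\rho_1$ and $1-r_2\le\frac52s^2$, so $1-r_2^2\le5s^2$. For any weight $w<2$,

$$L_{\log}(h)+w\,\mathrm{KL}(h)-L^\star\le\log\tfrac{20}{3}-(2-w)\log\tfrac1s,$$

which is negative for small $s$. □

*Proof of Theorem 4.* Put $\Psi(x)=-\ell(e^{-\psi(x)})$. It is strictly increasing, and $L_\ell=-\sum_j\Psi(x_j)$.

(a) The function $u\mapsto-\ell(e^{-u})$ is convex and strictly increasing, so $\Psi$ is strictly convex. Sort the coordinates and apply Theorem 1, Lemma 7 and Lemma 6.

(b) Let $b=\log C$, and take $(a_1,a_2)=(a,1)$ with $a\ge2b+3$. The targets defined by $-\log(1-\nu_1)=a-b-1$ and $-\log(1-\nu_2)=b+2$ are ordered and satisfy the budget. Theorem 2 gives $h\in\mathcal H$ with $x_1\ge a-2b-1$ and $x_2\ge2$. Optimality of the axis map then implies

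$$\Psi(a)-\Psi(a-2b-1)\ge\Psi(2)-\Psi(1)>0.$$

Iterating gives $\liminf_{a\to\infty}\Psi(a)/a>0$. Since $\psi(a)/a\to1$, the claim follows. □

*Proof of Corollary 1.* Apply separate orthogonal maps to $f$ and $g$ so that $M=\mathrm{diag}(s_j)$. Positivity of $T$ gives $s_j\le\frac12(r_j(f)+r_j(g))$, and therefore

$$1-s_j\ge\sqrt{(1-r_j(f))(1-r_j(g))}.$$

Theorem 1, applied to $f$ and to $g$, proves equation 2 for the $s_j$. Lemma 7 with $\Psi=\psi$ and $x_j=-\log(1-s_j)$ gives the determinant bound.

Equality forces $s_j=\rho_j$ for all $j$. This forces equality in Theorem 1 at $k=d$ for both encoders, so both are linear in $z_1,\dots,z_d$. Whitening makes them orthogonal, and such maps do attain the bound. □

### A.5 THE SQUARED LOSS (THEOREM 5)

*Proof of (a).* Let $h\in\mathcal H$, and let $K=\mathbb E[h(Z)h(Z')^\top]$, which is symmetric. Suppose first that $K$ is diagonal, with $r_1\ge\dots\ge r_d$.

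The span of $h_1,\dots,h_j$ contains a unit vector $u$ orthogonal to $z_1,\dots,z_{j-1}$. Every Hermite mode of degree at least two has eigenvalue at most $\rho_1^2$. Hence

$$r_j\le\langle u,Tu\rangle\le\max(\rho_j,\rho_1^2).\tag{11}$$

Put $\phi(x)=(1-e^{-x})^2$ and $b=-\log(1-\rho_1^2)$. With $r=1-e^{-x}$ we have $\phi'(x)=2r(1-r)$. The hypothesis says that $\rho_1\le1-\rho_1^2$, and in particular $\rho_1^2<1/2$. Thus $\phi'$ is strictly increasing on $[0,b]$, and $\phi'>\phi'(b)$ on $(b,a_1)$.

Set $\omega_j=\phi'(\min(x_j,b))$, a nonnegative and nonincreasing sequence. There are two cases when $x_j\ne a_j$:

- If $x_j<a_j$, then $\phi'>\omega_j$ on $(x_j,a_j)$.
- If $x_j>a_j$, then $x_j\le b$ by equation 11, so $\phi'<\omega_j$ on $(a_j,x_j)$.

In both cases $\phi(a_j)-\phi(x_j)>\omega_j(a_j-x_j)$. Equation 10 and Theorem 1 now give $\sum_jr_j^2\le\sum_{j\le d}\rho_j^2$. Equality requires $r_j=\rho_j$ for all $j$, and then $h$ is an axis map by Lemma 6.

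For general $h$, choose an orthogonal $Q$ that makes $QKQ^\top$ diagonal with nonincreasing entries. Then

$$L_{\rm AP}(h)\ge d-\|K\|_F^2=L_{\rm AP}(Qh)\ge d-\sum_{j\le d}\rho_j^2.$$

The first step is the decomposition of Anonymous (2027), and it is strict unless $K$ is diagonal. So equality throughout holds exactly for axis maps. □

*Proof of (b).* Since $r_j\ge0$, the arithmetic–geometric mean inequality and Theorem 1 give

$$L_{\rm AP}(h)\ge\sum_j(1-r_j)\ge d\Big(\prod_j(1-r_j)\Big)^{1/d}\ge d\bar\varepsilon.$$

The constant targets $1-\nu_j=\bar\varepsilon$ satisfy the budget, because the rates are nondecreasing. Theorem 2 and $1-r^2\le2(1-r)$ then give the upper bound.

Finally, $R^2(Z_i\mid Y)=\sum_jB_{ji}^2$. Keeping only the degree-one terms in the equality of (6) gives

$$\sum_i\varepsilon_iR^2(Z_i\mid Y)\le\sum_j(1-r_j)\le L_{\rm AP}(h).\qquad\square$$

### A.6 APPROXIMATE GAUSSIANITY

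For whitened laws, weak convergence to $\gamma_d$ is equivalent to convergence in the quadratic Wasserstein distance. The following bound therefore applies when Gaussianity is enforced only weakly, even if $\mathrm{KL}(h)=\infty$.

**Proposition 2 (Wasserstein stability).** *Let the spectrum be separated, let $h\in\mathcal C_2$, and let $w$ be the quadratic Wasserstein distance between the law of $Y$ and $\gamma_d$. Then*

$$\mathrm{dist}(h)\le w+c_\rho^{-1/2}\Big(L_{\log}(h)-L^\star+\frac{2\sqrt d\,w}{1-\rho_1}\Big)^{1/2}.$$

*Proof.* Adjoin an independent factor $Z_{n+1}$ with lag correlation zero. This changes neither $L^\star$ nor $c_\rho$. Using it as a source of randomness, realize an optimal coupling as $\tilde h(Z,Z_{n+1})\sim\gamma_d$ with $\|h-\tilde h\|_{L^2}=w$.

Since $T$ is a contraction, $|r_j(h)-r_j(\tilde h)|\le2\|h_j-\tilde h_j\|$. The function $\log(1-r^2)$ is $(1-\rho_1)^{-1}$-Lipschitz on $[0,\rho_1]$. Hence

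$$L_{\log}(\tilde h)\le L_{\log}(h)+\frac{2\sqrt d\,w}{1-\rho_1}.$$

Apply equation 5 to $\tilde h$, and use $\mathrm{dist}(h)\le w+\mathrm{dist}(\tilde h)$. □
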